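# A Short Analysis of the Singular Value Decomposition via Column Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Drineas, Frieze, Kannan, Vempala, and Vinay (2004): projecting a matrix onto the top $k$ left singular vectors of a random sample of its columns gives a nearly optimal rank $k$ approximation, in both the Frobenius norm and the 2-norm. We prove this theorem, with its original constants and its extension to approximate sampling probabilities, in two short steps. One exchange of subspaces handles both norms at once. A count of the terms in one moment then gives the probability estimate. The proof is self-contained and uses no eigenvalue perturbation theorem and no martingale inequality.

**Keywords:** Singular Value Decomposition, randomized algorithms, low rank approximation

## 1. Introduction

This paper concerns the approximation of an $m\times n$ matrix $A$ by a matrix of rank at most $k$, using a small sample of its columns. The Fast SVD algorithm of Drineas et al. (2004), which builds on Frieze, Kannan, and Vempala (1998), collects $c$ rescaled random columns in a matrix $C$. It then projects $A$ onto the top $k$ left singular vectors of $C$. Theorem 3 of Drineas et al. (2004) bounds the error of the resulting matrix $P$ in terms of the error of the best rank $k$ approximation $A_k$. Our aim is a simpler proof of that theorem.

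The original proof has four parts:

1. A Frobenius norm argument, based on the Hoffman–Wielandt inequality.
2. A separate 2-norm argument, based on Weyl's inequality.
3. A variance computation for $AA^T-CC^T$.
4. A Lipschitz estimate, followed by Azuma's inequality for a Doob martingale.

Later work shortens some of these parts. The shortest proof that we can assemble from it still treats the two norms separately, and still needs Weyl's inequality and a martingale inequality.

Our proof has two parts. In the first, we enlarge the computed subspace by the directions in which the error is largest, and then remove equally many directions orthogonal to $A_k$. The new subspace cannot fit $C$ better than the computed one, and this single comparison bounds the error in both norms. It also saves a factor of $\sqrt2$ over the original argument. Because of this saving, a crude count and Markov's inequality suffice for the second part.

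Section 2 proves the two elementary facts that we use. Section 3 contains the algorithm, the theorem and its proof, with the count in the Appendix. Section 4 compares the proof with earlier work and identifies the borrowed ideas.

## 2. Linear algebra background

All matrices are real, and "projection" means orthogonal projection in $\mathbb R^m$. We write $A^{(i)}$ for the $i$th column of $A$ and $\langle M,N\rangle=\mathbf{Tr}(M^TN)$, so that $\|M\|_F^2=\langle M,M\rangle$. A projection $Q$ satisfies $\|Q\|_F^2=\operatorname{rank}Q$ and $\|QX\|_F^2=\langle XX^T,Q\rangle$.

Let $X$ have $m$ rows. Its left singular vectors $u^{(1)},\dots,u^{(m)}$ form an orthonormal eigenbasis of $XX^T$, with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_m^2\ge0$. Ties may be broken arbitrarily. We write $X_k$ for the result of projecting the columns of $X$ onto the span of the first $k$ of these vectors. Put

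$$\|X\|_{(j)}^2=\sigma_1^2+\dots+\sigma_j^2 .$$

Thus $\|X\|_{(1)}=\|X\|_2$, and $\|X\|_{(j)}=\|X\|_F$ whenever $j\ge\operatorname{rank}X$.

The first fact is the best-fit property of the SVD. Every projection $Q$ of rank $j$ satisfies

$$\|QX\|_F\le\|X\|_{(j)},\tag{1}$$

with equality when $Q$ projects onto the span of $u^{(1)},\dots,u^{(j)}$. Indeed, $\|QX\|_F^2=\sum_t\sigma_t^2\|Qu^{(t)}\|^2$, and the weights $\|Qu^{(t)}\|^2$ lie in $[0,1]$ and sum to $j$.

The second fact is that positive semidefinite matrices $M,N$ satisfy

$$\|M-N\|_F^2\le\|M\|_F^2+\|N\|_F^2,\tag{2}$$

because $\langle M,N\rangle=\|M^{1/2}N^{1/2}\|_F^2\ge0$.

## 3. The randomized SVD algorithm

Let $A\neq0$ and $0<\beta\le1$, and let $p_1,\dots,p_n$ be a probability distribution with

$$p_i\ge\beta\,\|A^{(i)}\|^2/\|A\|_F^2 .\tag{3}$$

For $\beta=1$ this is sampling by squared length.

> **Fast SVD Algorithm** (Drineas et al., 2004)
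>
> **Input:** $A$, the $p_i$, and integers $k,c$ with $1\le k\le\min(c,m)$.
>
> **Output:** an $m\times k$ matrix $H$ with orthonormal columns.
>
> 1. Draw $i_1,\dots,i_c$ independently from the distribution $p$.
> 2. Form the $m\times c$ matrix $C$ whose $t$th column is $A^{(i_t)}/\sqrt{cp_{i_t}}$.
> 3. Take the top $k$ left singular vectors of $C$ as the columns of $H$.

### 3.1. Theoretical analysis

**Theorem 1** (Drineas et al., 2004). *Let $P=HH^TA$, let $0<\delta<1$, and put*

$$\eta=\frac{2}{\sqrt\beta}\Big(1+\sqrt{8\beta^{-1}\ln(2/\delta)}\Big).$$

*With probability at least $1-\delta$, both of the following hold:*

$$\|A-P\|_F^2\le\|A-A_k\|_F^2+\eta\sqrt{\frac kc}\,\|A\|_F^2,$$

$$\|A-P\|_2^2\le\|A-A_k\|_2^2+\eta\sqrt{\frac 1c}\,\|A\|_F^2 .$$

The case $\beta=1$ is their Theorem 3, and the general case is the extension stated immediately after it.

**Proof:** By scaling, assume $\|A\|_F=1$. Assume also that $k<m$, since otherwise $P=A$. Put $\Pi=HH^T$ and $\Delta=AA^T-CC^T$.

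*The exchange.* Fix $1\le j\le m-k$. We choose two projections $Z$ and $Y$ of rank $j$.

The columns of $A-P$ lie in the $(m-k)$-dimensional kernel of $\Pi$, so its top $j$ left singular vectors can be chosen in that kernel. Let $Z$ project onto their span. Then $ZP=0$, and the equality case of (1) gives

$$\|ZA\|_F=\|Z(A-P)\|_F=\|A-P\|_{(j)} .$$

The projection $\Pi+Z$ has rank $k+j$, and $A_k$ has rank at most $k$. Hence the range of $\Pi+Z$ contains a $j$-dimensional subspace orthogonal to the columns of $A_k$. Let $Y$ project onto it. Then $YA_k=0$, and (1) gives

$$\|YA\|_F=\|Y(A-A_k)\|_F\le\|A-A_k\|_{(j)} .$$

Now $Q=\Pi+Z-Y$ is a projection of rank $k$. Applying (1) to $C$ gives $\|QC\|_F\le\|\Pi C\|_F$, that is, $\langle CC^T,Z-Y\rangle\le0$. Therefore

$$
\begin{aligned}
\|A-P\|_{(j)}^2-\|A-A_k\|_{(j)}^2
&\le\langle AA^T,Z-Y\rangle\\
&\le\langle\Delta,Z-Y\rangle\\
&\le\sqrt{2\min(j,k)}\;\|\Delta\|_F .
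\end{aligned}\tag{4}
$$

The last step is Cauchy–Schwarz, with (2) applied to each side of the identity $Z-Y=Q-\Pi$.

For $j=1$, the norms on the left of (4) are 2-norms. For $j=m-k$ they are Frobenius norms, since $A-P$ and $A-A_k$ have rank at most $m-k$. So both claims follow once we show that $\sqrt{2c}\,\|\Delta\|_F\le\eta$ with probability at least $1-\delta$.

*The count.* The following lemma is proved in the Appendix.

**Lemma 1.** *Let $W_1,\dots,W_c$ be independent random vectors in a Euclidean space, each of mean zero and of length at most $b$, where $b>0$. For every integer $q\ge1$,*

$$\mathbf{Pr}\big(\|W_1+\dots+W_c\|>eb\sqrt{cq}\,\big)\le e^{-q}.$$

Let $X_t=A^{(i_t)}(A^{(i_t)})^T/p_{i_t}$ and $W_t=AA^T-X_t$, so that $\sum_tW_t=c\Delta$. Each $W_t$ has mean zero, since by (3) every nonzero column has $p_i>0$. Also $\|X_t\|_F\le1/\beta$ by (3), and $\|AA^T\|_F\le\|A\|_F^2=1$. Thus (2) gives $\|W_t\|_F^2\le1+\beta^{-2}$. By Lemma 1 with $q=\lceil\ln(1/\delta)\rceil$,

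$$2c\,\|\Delta\|_F^2\le2e^2(1+\beta^{-2})\,q\tag{5}$$

with probability at least $1-\delta$.

It remains to compare constants. Put $L=\ln(2/\delta)$. Since $\ln2>\frac12$, we have $L>\frac12$ and $q<L+\frac12$. Since $e^2<8$, the right side of (5) is at most

$$16(1+\beta^{-2})\big(L+\tfrac12\big)\;\le\;16+32L\beta^{-2}\;\le\;\eta^2 .$$

The first inequality rearranges to $(\beta^{-2}-1)(L-\frac12)\ge0$. The second holds because $\eta^2=4\beta^{-1}+8\sqrt{8L}\,\beta^{-3/2}+32L\beta^{-2}$ and $\sqrt{8L}\ge2$. □

### 3.2. What else the proof gives

The following remarks are not needed for Theorem 1.

*Intermediate norms.* For $\beta=1$, inequalities (4) and (5) show that, with probability at least $1-\delta$,

$$\|A-P\|_{(j)}^2\le\|A-A_k\|_{(j)}^2+2e\sqrt{\frac{\min(j,k)\,\lceil\ln(1/\delta)\rceil}{c}}\;\|A\|_F^2$$

for all $1\le j\le m-k$ simultaneously.

*Limited independence.* The proof of Lemma 1 looks at no more than $2q$ vectors at a time. So Theorem 1 remains true when the indices $i_t$, each with distribution $p$, are only $2\lceil\ln(1/\delta)\rceil$-wise independent.

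*Sharpness of the exchange.* Inequality (4) holds for arbitrary $A$ and $C$, and in that generality its constant is optimal. Take $m=k+j$, $s=\min(j,k)$ and $C=I$, and let $H$ consist of the first $k$ coordinate vectors. Let $AA^T$ be diagonal, with its first $s$ entries equal to $0$, its last $s$ equal to $2$, and the rest equal to $1$. Both ends of (4) then equal $2s$.

## 4. Related work and conclusions

Drineas, Kannan, and Mahoney (2006) analyze the same algorithm along the lines of the original proof, and the lecture notes of Mahoney (2016) follow their treatment. Their version of the theorem remains in use, for example in Bhattacharjee et al. (2026). The simplest earlier proof that we know is obtained by combining three separate arguments.

For the Frobenius norm, Reiss and Wahl (2020, Proposition 2.2) bound the excess error of principal component analysis by $\sqrt{2k}\,\|\Delta\|_F$. They compare the empirical projection with the optimal one and apply Cauchy–Schwarz, following the empirical risk minimization approach of Blanchard, Bousquet, and Zwald (2007). This is the closest earlier work. The case $j=m-k$ of (4) is their argument, since $Q$ may then be taken to be the optimal projection for $A$.

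For the 2-norm, one bounds $\|A-P\|_2^2$ in terms of $\sigma_{k+1}^2(C)$, and then compares $\sigma_{k+1}^2(C)$ with $\sigma_{k+1}^2(A)$ by Weyl's inequality. This gives an excess of $2\|\Delta\|_2\le2\|\Delta\|_F$. See Drineas and Ipsen (2019, Theorem 3), who also consider other Schatten norms. In our proof, the case $j=1$ of (4) replaces this whole argument. The dimension count that produces $Y$ is the familiar one from the Courant–Fischer theorem.

For the tail of $\|\Delta\|_F$, one computes a second moment and applies the bounded differences inequality (McDiarmid, 1989). A compact version appears in Bach (2009, Proposition 12). Alternatively, one can invoke the Hilbert space martingale inequality of Pinelis (1994); see also Pinelis and Sakhanenko (1986) for independent sums. Pinelis's inequality implies Lemma 1, so we claim no novelty for the statement of the lemma. Its proof here is the classical even-moment method, with inner products in place of products. For scalar versions, including the use of limited independence, see Bellare and Rompel (1994) and Schmidt, Siegel, and Srinivasan (1995).

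To our knowledge, two points are new. The first is the choice $Q=\Pi+Z-Y$, which lets one comparison serve both norms and gives the sharp bound $\sqrt2\,\|\Delta\|_F$ in the 2-norm. The second is that this bound allows a bare count to replace the variance and martingale arguments with no loss in the theorem. For $\beta=1$ and $\delta\to0$, the coefficient of $\sqrt{\ln(1/\delta)}$ in Theorem 1 is $2\sqrt8\approx5.66$. Lemma 1 combined with the bound from Weyl's inequality gives $2\sqrt2\,e\approx7.69$, which is too large. Combined with (4), it gives $2e\approx5.44$.

## Appendix

**Proof of Lemma 1:** By scaling, assume $b=1$, and let $S=W_1+\dots+W_c$. If $q>c$, then $\|S\|\le c<\sqrt{cq}$ always, so assume $q\le c$. Expand

$$\|S\|^{2q}=\sum_{t_1,\dots,t_{2q}=1}^{c}\langle W_{t_1},W_{t_2}\rangle\cdots\langle W_{t_{2q-1}},W_{t_{2q}}\rangle .$$

If a term has more than $q$ distinct indices, then some index $t$ occurs in it exactly once. The term is linear in $W_t$, which has mean zero and is independent of the other vectors in the term. So the term has expectation zero.

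Every other term is at most $1$ in absolute value, and takes all its indices from some $q$-element subset of $\{1,\dots,c\}$. Since $q^q/q!\le e^q$,

$$\mathbf E\,\|S\|^{2q}\le\binom cq q^{2q}\le\frac{c^q\,q^{2q}}{q!}\le(ecq)^q .$$

Markov's inequality now gives $\mathbf{Pr}\big(\|S\|^{2q}>(e^2cq)^q\big)\le e^{-q}$. □
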